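# Tight Bounds for Low-Bandwidth Semiring Matrix Multiplication by Polynomially Bounded Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dense matrix multiplication on $n$ machines, each of which sends and receives one $O(\log n)$-bit message per round. Write $\langle a,b,c\rangle$ for the product of an $a\times b$ and a $b\times c$ matrix. For $d\le n$, Gupta, Suomela, and Vahidi solve $\langle n,d,n\rangle$ over semirings in $O(\min\{d\sqrt n,\,d^{2/3}n^{2/3}\})$ rounds and $\langle d,n,d\rangle$ in $O(d^{4/3}+\log n)$ rounds. They prove that the first bound is optimal for $d\le\sqrt n$.

We show that both bounds are optimal for every $d\le n$ among polynomially bounded algorithms. For every constant $K\ge4$ and all large $n$, there is a commutative semiring with $O(\log n)$-bit elements over which both bounds are tight for algorithms that have at most $n^K$ bits of code and perform at most $n^K$ semiring operations per machine. The semiring is chosen at random and depends on $K$. The algorithm may be randomized, may be designed for this semiring, and may send arbitrary bit strings.

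For the same class of algorithms we obtain a tight $\Omega(n^{1/3})$ bound for square matrices in the congested clique. All these bounds also hold over an additively idempotent semiring, up to a factor $\log^{1/3}n$. With no restriction on the algorithm, we prove that $\langle d,n,d\rangle$ needs $\Omega(d+\log n)$ rounds over every semiring with at least $n$ elements.

## 1 Introduction

We ask whether the known algorithms for rectangular matrix multiplication over general semirings use the least possible communication.

### 1.1 Setting and Prior Work

**Square matrices.** In the congested clique, every pair of $n$ machines exchanges $O(\log n)$ bits per round. Censor-Hillel et al. [3] multiply $n\times n$ matrices over a semiring in $O(n^{1/3})$ such rounds. The low-bandwidth model allows each machine only one outgoing and one incoming message per round, and there the same algorithm takes $O(n^{4/3})$ rounds. Fields admit faster algorithms: the recent bound $\omega\le 9/4$ [2, 22], combined with [3], gives $O(n^{10/9+\varepsilon})$ rounds.

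**Rectangular matrices.** Gupta, Suomela, and Vahidi [13] studied the shapes $\langle n,d,n\rangle$ and $\langle d,n,d\rangle$ in the low-bandwidth model. Table 1 lists their bounds. These match for $\langle n,d,n\rangle$ with $d\le\sqrt n$. Elsewhere polynomial gaps remain, even if one assumes that $n^{4/3}$ is optimal for square matrices.

They ask for a tight conditional lower bound for $\langle n,d,n\rangle$ with $d\ge\sqrt n$. Their main open question is the complexity of $\langle d,n,d\rangle$, particularly near $d=n^{1/3}$.

**Lower bounds for circuits.** Matching lower bounds are known if the algorithm must compute the elementary products $A_{ij}B_{jk}$ and must move matrix entries and partial sums as indivisible objects [1, 7, 14, 16, 24]. As [13] points out, these results do not cover other algorithms. A machine could hash or encode its entries, combine data that belong to different outputs, or signal by staying silent.

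### 1.2 Our Contributions

**Problem setting.** We keep the communication model of [13] and allow any balanced distribution of inputs and outputs. We add one restriction. An algorithm is *$Q$-bounded* if its code has at most $Q$ bits and each machine evaluates the semiring operations at most $Q$ times. The code may depend on the semiring in any way, and all other local computation is free.

With $Q=n^K$ for a suitable constant $K$, this covers every algorithm whose local running time is a fixed polynomial in $n$ and the word length, counting each semiring operation as one step. In particular, it covers the semiring algorithms of [3, 13].

**Results.** For every constant $K\ge4$ we construct a commutative semiring of polynomial size over which no $n^K$-bounded algorithm improves on the semiring bounds of [13] by more than a constant factor. One semiring works for both shapes and all $d\le n$. No complexity hypothesis is needed.

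| | $\langle n,d,n\rangle$ | $\langle d,n,d\rangle$ |
|---|---|---|
| Upper bound [13] | $O(\min\{d\sqrt n,\ d^{2/3}n^{2/3}\})$ | $O(d^{4/3}+\log n)$ |
| Lower bound, all algorithms [13] | $\Omega(\min\{d\sqrt n,\ n\})$ | $\Omega(d^2/n)$ |
| Conditional lower bound [13] | $d^{14/9}/n^{2/9+o(1)}$ | $d^2/n^{2/3+o(1)}$ |
| **All algorithms** | | $\Omega(d+\log n)$ |
| **$n^K$-bounded algorithms** | $\Omega(\min\{d\sqrt n,\ d^{2/3}n^{2/3}\})$ | $\Omega(d^{4/3}+\log n)$ |
| **$n^K$-bounded, idempotent semiring** | $\Omega(\min\{d\sqrt n,\ d^{2/3}n^{2/3}/\log^{1/3}n\})$ | $\Omega(d^{4/3}/\log^{1/3}n+\log n)$ |

*Table 1: Rounds in the low-bandwidth model. The last three rows are Theorems 13, 15, and 16. The first of them holds over every semiring with at least $n$ elements. The other two hold over the semirings of Section 3.*

This answers both questions of [13] for polynomially bounded algorithms. For example, the complexity of $\langle d,n,d\rangle$ at $d=n^{1/3}$ is $\Theta(n^{4/9})$ in this class, and it is $\Omega(n^{1/3})$ for all algorithms. At $d=n$ we obtain $\Theta(n^{4/3})$, which proves the hypothesis behind the conditional semiring bounds of [13] for this class.

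The last row shows that the identity $x+x=x$, which holds in the semirings used for path problems, does not by itself allow a polynomial improvement within this class.

### 1.3 Techniques

**The semirings.** A sum of $n$ products has only $O(\log n)$ bits, so it cannot record which terms it contains. We therefore cannot argue as in a free semiring. Instead, we plant many copies of a matrix multiplication instance in one finite semiring. The entries of each copy have random names, and operations that do not fit a copy return an absorbing element. This adapts the flat semirings of universal algebra; see [18].

**The inputs.** To multiply two entries, a machine needs both names. A compression argument shows that in $T$ rounds it learns only $O(T)$ names, however the messages are encoded. Random names come from the generic group model [25], and this type of argument is standard for random oracles [5, 11]. To handle code that depends on the semiring, we use the moment method of [15]; see [6] for related results.

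**The outputs.** The remaining step is to show that local products cannot be combined cheaply. In our first semiring, each product is a random weight in $\mathbb Z_Q$, so machines can subtract and linearly encode their results. We fix a middle index $j$ and reconstruct all weights with that index. Each machine contributes either the weights that it looked up or the messages that it sent, whichever list is shorter.

In the idempotent semiring, a sum is a maximum, and most products do not affect the output. There we show that nearly every product must lose a comparison. We then count comparisons among the largest products, few of which can be carried out without communication.

### 1.4 Discussion

**Comparison with the semiring model.** For conventional algorithms, the two expressions in the first row of Table 1 are known lower bounds [1, 7]. Likewise, [3] proves $\tilde\Omega(n^{1/3})$ for congested clique implementations of semiring circuits. The semiring model of [23] forbids even equality tests on elements, and the recent entropy bounds of [9] fix the set of multiplications to be scheduled. Our bounds have the classical form. What is new is that they hold for arbitrary messages, over a fixed semiring of polynomial size.

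**Comparison with unrestricted lower bounds.** Strong congested clique lower bounds for explicit decision problems would imply new circuit lower bounds [10]. The bound for triangle listing [17] avoids this obstacle through its large output. We avoid it because our semirings are not explicit and their tables are larger than a machine can read. The closest precedent we know is the random oracle lower bound of Chung, Ho, and Sun [5], for a sequential function designed to be hard in the MPC model.

**Role of the restriction.** Our proofs need the bound $Q$. A machine that reads the entire multiplication table can identify a planted copy from one entry. We make no claim that the tight bounds hold for such machines, or for a particular semiring such as min-plus. What the bounds show is that any improvement valid for all semirings of polynomial size must use resources that exceed every fixed polynomial in $n$.

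### 1.5 Open Problems for Future Work

The factor $\log^{1/3}n$ in the idempotent case comes from one union bound, and we do not know whether it can be removed. Our semirings $S$ are proved hard for $Q$ up to about $|S|^{1/6}$. It would be interesting to determine how the round complexity changes as $Q$ grows to the size of the full tables.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms have base 2, and $n$ is sufficiently large throughout.

### 2.1 Model and Problem Definitions

**Communication.** There are $n$ machines that work in synchronous rounds. In a round, each machine sends at most one message and receives at most one. A valid algorithm never sends two messages to the same machine in one round. Contents and recipients may depend on the data. Unless stated otherwise, messages have $O(\log n)$ bits.

**Problem.** Semirings have an absorbing zero and a multiplicative identity. In $\langle a,b,c\rangle$, where $a,b,c\le n$, the task is to compute $X=AB$ for $A\in S^{a\times b}$ and $B\in S^{b\times c}$. The machines share a random string. On every input, the whole output must be correct with probability at least $2/3$.

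**Input and output distribution.** Each entry of $A$, $B$, and $X$ is assigned in advance to one machine. Let $h_{\rm in}$ and $h_{\rm out}$ be the largest numbers of input and output entries assigned to a machine. As in [13], a distribution is *balanced* if $h_{\rm in}=O(d)$ and, in addition, $h_{\rm out}=O(n)$ for $\langle n,d,n\rangle$ or $h_{\rm out}=O(d)$ for $\langle d,n,d\rangle$.

**Local computation.** Semiring elements are bit strings. An *operation* submits two operands and returns their sum or product. A machine may form the operands in any way.

Fix a programming language and an integer $Q\ge n^3$. The code of an algorithm specifies the programs of the machines, the shape, the distribution, the message length, and the number $T$ of rounds. The algorithm is *$Q$-bounded* if its code has at most $Q$ bits and each machine performs at most $Q$ operations. We use the limit on the code only through the fact that there are fewer than $2^{Q+1}$ such algorithms.

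We will run an algorithm over several semirings with the same underlying set, including ones for which it was not designed. In such runs, a machine that would exceed its operation budget or compute forever falls silent and outputs zeros. Oversized and colliding messages are dropped.

We also let each machine finish by computing $x+x$ for each of its outputs $x$. Thus every output occurs as an operand, and each machine performs at most $2Q$ operations.

**Parameters.** For a given algorithm, let $\lambda$ be the least positive integer such that what a machine sends in one round, and what it receives, each take at most $Q^\lambda$ values. This count includes the other machine's identifier and the possibility of silence. Messages of $O(\log Q)$ bits give $\lambda=O(1)$. Put
$$m=\lambda T+h_{\rm in}+2\ \ge 3,\qquad V=\frac{abc}{n}.$$

### 2.2 Observations and Toolbox

**Theorem 1 (Upper bounds [13], using [3, 4]).** *Over any semiring whose elements fit in a message, $\langle n,d,n\rangle$ can be solved in $O(\min\{d\sqrt n,\,d^{2/3}n^{2/3}\})$ rounds and $\langle d,n,d\rangle$ in $O(d^{4/3}+\log n)$ rounds, for suitable balanced distributions.*

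These algorithms use $O(n^3)$ operations and have short code, so they are $n^4$-bounded.

**Lemma 2 (Loomis–Whitney [20]).** *If each of the three projections of a set of triples to two coordinates has at most $s$ elements, then the set has at most $s^{3/2}$ elements.*

**Lemma 3 (Nisan–Szegedy [21]).** *Let $p$ be a real polynomial that maps $\{0,1\}^s$ into $[0,1]$. If $p(0)\ge2/3$ and $p(z)\le1/3$ for every $z$ of Hamming weight one, then $\deg p=\Omega(\sqrt s)$.*

## 3 Two Hard Semirings

### 3.1 Construction

We define a *weighted* and a *ranked* semiring. Put $N=Q^3$ and $L=Q^4$.

The *positions* are the symbols $\mathsf A(i,j)$ and $\mathsf B(j,k)$ for $i,j,k\in[n]$. The ranked version also has positions $\mathsf C(i,j,k)$. There are at most $2Q$ positions. A *name* consists of a position and a *label* in $[L]$.

A *copy* selects one name for each position. We denote these names by $\alpha_{ij}$, $\beta_{jk}$, and $\gamma_{ijk}$. A copy also has a *secret* for each $(i,j,k)\in[n]^3$. In the weighted version this is a weight $w_{ijk}\in\mathbb Z_Q$. In the ranked version it is a rank in $[0,1]$, and all ranks are distinct.

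Any family of copies with pairwise disjoint names defines a semiring as follows. Both operations are commutative, $0+x=x$, and $0\cdot x=0$. There is a special element $\top$, and every sum or product of two nonzero elements that is not listed below equals $\top$.

**Weighted semiring.** Let $G$ consist of a symbol $e$, all names, and all pairs $(i,k)\in[n]^2$. The elements are $0$, $\top$, and the members of $G\times\mathbb Z_Q$. Note that $(g,0)\ne0$. Set
$$(g,r)+(g,s)=(g,r+s),\qquad (e,r)\cdot(g,s)=(g,rs).$$
For names and weights of the same copy, set
$$(\alpha_{ij},r)\cdot(\beta_{jk},s)=\big((i,k),\,w_{ijk}\,rs\big).$$

**Ranked semiring.** The elements are $0$, $1$, $\top$, and all names. Set $x+x=x$ and $1\cdot x=x$. For names of the same copy, set
$$\alpha_{ij}\cdot\beta_{jk}=\gamma_{ijk},\qquad \gamma_{ijk}+\gamma_{ij'k}=\text{the one of higher rank}.$$
We call $\{\gamma_{ijk}:j\in[n]\}$ the *chain* of $(i,k)$ in that copy.

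In both versions, the underlying set does not depend on the family and has between $Q$ and $Q^6$ elements. We fix an encoding of it by strings of $O(\log Q)$ bits.

**Lemma 4.** *Both structures are commutative semirings.*

*Proof.* Partition the elements other than $0$ and $\top$ into classes. In the weighted version the classes are the sets $\{g\}\times\mathbb Z_Q$. In the ranked version they are the chains and the remaining singletons. The *unit class* is the one containing the identity, which is $(e,1)$ or $1$. Axioms that involve $0$ are immediate, so let $x,y,z$ be nonzero.

Each class is a commutative semigroup under addition. If $x,y,z$ do not lie in one class, both bracketings of $x+y+z$ give $\top$. Hence addition is associative.

An element of the unit class acts as a scalar that can be pulled out of any product. If none of $x,y,z$ is in the unit class, both bracketings of $xyz$ give $\top$. Hence multiplication is associative.

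It remains to check $x(y+z)=xy+xz$. If one of the three elements is $\top$, both sides are $\top$. Suppose next that $y$ and $z$ lie in one class. In the weighted version, either both sides are $\top$ or the identity is distributivity in $\mathbb Z_Q$. In the ranked version, either $y=z$, or $x=1$, or both sides are $\top$.

Finally, suppose that $y$ and $z$ lie in different classes. The left side is $\top$. So is the right side, unless $xy$ and $xz$ lie in one class. This is impossible:

- If $x$ is in the unit class, multiplication by $x$ preserves classes.
- If $x$ is in the class of a name $\alpha_{ij}$ of some copy, it has products other than $\top$ only with the unit class and with the classes of $\beta_{j1},\dots,\beta_{jn}$ of that copy. These $n+1$ classes yield $n+1$ different classes. The case of $\beta_{jk}$ is symmetric.
- Any other $x$ has products other than $\top$ only with the unit class. ∎

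The *input of a copy* for $\langle a,b,c\rangle$ is $A_{ij}=(\alpha_{ij},1)$ and $B_{jk}=(\beta_{jk},1)$ in the weighted version. Its product is
$$X_{ik}=\Big((i,k),\ \sum_{j\le b}w_{ijk}\Big).$$
In the ranked version the input is $A_{ij}=\alpha_{ij}$ and $B_{jk}=\beta_{jk}$, and $X_{ik}$ is the name of highest rank among $\gamma_{i1k},\dots,\gamma_{ibk}$.

An element *carries* a name if it equals that name or has it as first coordinate. The definitions give the following.

**Observation 5.** *Fix all copies except one, called $t$. If neither operand of an operation carries a name of $t$, the answer is the same as in the semiring without $t$.*

*In general, the answer is determined by the operation, the secrets of $t$, and the knowledge of which operands carry names of $t$. The one exception is $\alpha_{ij}\beta_{jk}=\gamma_{ijk}$, for which the name $\gamma_{ijk}$ is also needed. Only in this case does the answer carry a name that no operand carries.*

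### 3.2 A Hidden Copy

We first analyze algorithms in the following *hidden-copy experiment*. Fix a family of copies. For each position $\tau$, fix a set $\Omega_\tau$ of at least $L/2$ labels that the family does not use at $\tau$.

Add one further copy, the *hidden* copy. Its label at $\tau$ is uniform in $\Omega_\tau$, its secrets are uniform, and all these choices are independent. Then run a $Q$-bounded algorithm, with a fixed random string, on the input of the hidden copy. In this experiment, $\alpha,\beta,\gamma,w$ always refer to the hidden copy.

For a machine $\mu$, list its input entries, followed by the operands and the answer of each of its operations in order. The machine *imports* a hidden name if the first element of this list that carries the name is an operand.

**Lemma 6 (Few imports).** *With probability at least $1-n/Q$, every machine imports at most $\lambda T$ names.*

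*Proof.* Fix the secrets and a machine $\mu$, and put $s=\lambda T+1$. Suppose that $\mu$ imports at least $s$ names, and consider the first $s$. Record:

1. what $\mu$ receives in all $T$ rounds;
2. for each of the $s$ names, its position and the index of the first operand that carries it;
3. the hidden labels at all other positions.

We recover the $s$ missing labels by simulating $\mu$. The names in its input are not imported, so part 3 supplies them. Part 1 supplies its incoming messages. When we reach an operand listed in part 2, we read a missing label from it.

We can also answer each operation. An operand cannot carry a hidden name that is still missing, because that name first occurs later. All other hidden names are known, so we can tell which operands carry hidden names. If the answer is a hidden name $\gamma_{ijk}$, it is not missing, for the same reason. Observation 5 now gives the answer.

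Thus the record determines all hidden labels. There are at most $2Q$ positions and $4Q$ operands, so parts 1 and 2 take at most $Q^{\lambda T}(8Q^2)^s$ values. For each such value, the $s$ labels are a function of the other labels, which has probability at most $(2/L)^s$. The total probability is at most
$$Q^{\lambda T}(16/Q^2)^s\le Q^{\lambda T-s}=1/Q.$$
A union bound over the machines completes the proof. ∎

Let $A_\mu$ be the set of pairs $(i,j)$ such that an operand of $\mu$ carries $\alpha_{ij}$. Define $B_\mu$ in the same way for $\beta_{jk}$. Such a name is either in the input of $\mu$ or imported. Hence the event of Lemma 6 implies
$$|A_\mu|\le m\quad\text{and}\quad|B_\mu|\le m\qquad\text{for every }\mu.\tag{1}$$

### 3.3 Fixing the Semiring

The next lemma allows the algorithm to be chosen after the semiring.

**Lemma 7.** *Let $\mathcal A$ be a set of $Q$-bounded algorithms. Suppose that each of them succeeds with probability at most $1/10$ in every hidden-copy experiment. Then there is a family of $N$ copies over whose semiring every algorithm in $\mathcal A$ succeeds with probability less than $1/2$ on the input of a uniformly random copy.*

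*Proof.* For each position, assign labels to the $N$ copies by a uniformly random injection $[N]\to[L]$. Choose the secrets uniformly. All choices are independent.

Fix an algorithm in $\mathcal A$. Let $\sigma$ be its success probability on a random copy, viewed as a function of the family. Run it repeatedly over the same family, on independent uniform copies $t_1,t_2,\dots$ and with independent random strings. Let $E_s$ be the event that the first $s$ runs succeed, so that $\Pr[E_s]=\mathbb E[\sigma^s]$. We claim that
$$\Pr[E_s]\le\tfrac18\Pr[E_{s-1}]\qquad\text{for }1\le s\le Q+1.\tag{2}$$

Call a copy *touched* if it is one of $t_1,\dots,t_{s-1}$, or if an operand in the first $s-1$ runs carries one of its names. At most $Q(1+4nQ)\le5nQ^2$ copies are touched. Since $t_s$ is independent of the earlier runs and of the family,
$$\Pr[E_{s-1}\text{ and }t_s\text{ is touched}]\le\frac{5n}{Q}\Pr[E_{s-1}].$$

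Now condition on $t_1,\dots,t_s$, with $t_s$ different from the earlier indices. Condition also on all random strings and on all copies other than $t_s$. Perform the first $s-1$ runs over the semiring without $t_s$. Let $\Omega_\tau$ consist of the labels at position $\tau$ that occur neither in another copy nor in an operand of these runs. Then
$$|\Omega_\tau|\ge L-N-4nQ^2\ge L/2.$$

By Observation 5, these runs agree with the real ones up to and including the first operand that carries a name of $t_s$. Therefore $t_s$ is untouched exactly when all its labels lie in the sets $\Omega_\tau$. In that case the runs agree entirely, and our conditioning determines whether $E_{s-1}$ holds.

Given also that $t_s$ is untouched, run $s$ is thus a hidden-copy experiment, and it succeeds with probability at most $1/10$. Altogether $\Pr[E_s]\le(1/10+5n/Q)\Pr[E_{s-1}]$, which proves (2).

Markov's inequality gives
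$$\Pr[\sigma\ge1/2]\le 2^{Q+1}\,\mathbb E[\sigma^{Q+1}]\le4^{-(Q+1)}.$$
There are fewer than $2^{Q+1}$ algorithms in $\mathcal A$, so some family works for all of them. ∎

## 4 ⟨a,b,c⟩ Multiplication

### 4.1 Lower Bound over the Weighted Semiring

Consider a hidden-copy experiment in the weighted version. For $j\in[b]$, let $q_{\mu j}$ be the number of pairs $(i,k)\in[a]\times[c]$ for which machine $\mu$ multiplies two elements carrying $\alpha_{ij}$ and $\beta_{jk}$. Put
$$h=\lambda T+h_{\rm out}+1,\qquad \ell_j=\sum_\mu\min\{q_{\mu j},h\}.$$

**Lemma 8.** *For each $j\in[b]$, the probability that the output is correct and $\ell_j\le ac/2$ is at most $\sqrt{8/Q}$.*

*Proof.* Fix all labels, and all weights except the matrix $W=(w_{ijk})_{i\in[a],\,k\in[c]}$. Call a machine *heavy* if $q_{\mu j}\ge h$, and *light* otherwise.

For a correct execution, record the number of heavy machines and the following string over $\mathbb Z_Q$.

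- For each heavy machine, write exactly $h$ symbols, padding if necessary: one for its identifier, $\lambda T$ for everything it sends, and $h_{\rm out}$ for the second coordinates of its outputs.
- Then go through the operations of the light machines, round by round and in order of identifiers within a round. Whenever a light machine multiplies elements carrying $\alpha_{ij}$ and $\beta_{jk}$ for a pair $(i,k)\in[a]\times[c]$ that is new to that machine, write $w_{ijk}$.

The string has length exactly $\ell_j$.

From this record we can simulate all light machines together. Their inputs are fixed, and the messages of heavy machines are recorded. Whenever a light machine first needs an entry of $W$, that entry is the next symbol of the string. We obtain the outputs of the light machines, and those of the heavy machines are recorded.

Hence we know $\sum_{j'\le b}w_{ij'k}$ for every $(i,k)$. Subtracting the fixed weights gives $W$.

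Different matrices $W$ with correct executions therefore have different records. The number of records whose string has length at most $ac/2$ is at most
$$\sum_{0\le\ell\le ac/2}(\ell+1)Q^\ell\le2(2Q)^{ac/2}.$$
Since $W$ is uniform among $Q^{ac}$ matrices, the probability is at most $2(2/Q)^{ac/2}\le\sqrt{8/Q}$. ∎

Suppose now that (1) holds and that $\ell_j>ac/2$ for every $j\in[b]$. Let $x_{\mu j}$ and $y_{\mu j}$ count the pairs with middle index $j$ in $A_\mu$ and $B_\mu$. Then $q_{\mu j}\le x_{\mu j}y_{\mu j}$. Using $\min\{q,h\}\le\sqrt{qh}$ and the Cauchy–Schwarz inequality,
$$\frac{abc}{2}<\sum_\mu\sum_j\min\{q_{\mu j},h\}\le\sqrt h\sum_\mu\sum_j\sqrt{x_{\mu j}y_{\mu j}}\le\sqrt h\sum_\mu\sqrt{|A_\mu||B_\mu|}\le nm\sqrt h.$$

We have $h\le m+h_{\rm out}$. By Lemmas 6 and 8, an algorithm with $V>2m\sqrt{m+h_{\rm out}}$ thus succeeds with probability at most $n/Q+n\sqrt{8/Q}$. This is below $1/10$, because $Q\ge n^3$. Applying Lemma 7 to the set of all such algorithms gives the following.

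**Theorem 9.** *For all large $n$ and every $Q\ge n^3$, there is a commutative semiring with between $Q$ and $Q^6$ elements over which every $Q$-bounded algorithm that solves $\langle a,b,c\rangle$, for any $a,b,c\le n$, satisfies*
$$\frac{abc}{n}\le2m\sqrt{m+h_{\rm out}}.$$

### 4.2 Lower Bound over the Ranked Semiring

Consider a hidden-copy experiment in the ranked version, and call $[a]\times[b]\times[c]$ the *box*. A triple $(i,j,k)$ in the box is:

- a *winner* if $X_{ik}=\gamma_{ijk}$;
- *defeated* at $\mu$ if $\mu$ adds $\gamma_{ijk}$ to a name of higher rank in the same chain;
- *open* if it is not a winner and is not defeated at any machine.

**Lemma 10.** *The probability that the output is correct and at least $20n$ triples are open is at most $1/20$.*

*Proof.* Fix the labels. The execution depends only on the orders of the $n^2$ hidden chains, which are independent and uniform.

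Take a tuple of orders with a correct execution, and take an open triple $(i,j,k)$. Move $\gamma_{ijk}$ to the top of its chain. This name lost no comparison, so no answer changes and the execution stays the same. The correct value of $X_{ik}$ does change. Under the new orders, exactly one output entry is therefore wrong.

The new tuple determines $(i,k)$ as the wrong entry, and $j$ as the top of that chain. Together with the old place of $\gamma_{ijk}$, for which there are at most $n$ choices, it determines the old tuple. So the number of pairs consisting of a correct tuple and one of its open triples is at most $n$ times the number of all tuples. The claim follows. ∎

Fix $0<\rho\le1$, and call a triple *high* if its rank exceeds $1-\rho$. Triples are high independently, each with probability $\rho$. For $A',B'\subseteq[n]^2$, let $Y_{ik}$ be the number of high triples $(i,j,k)$ with $(i,j)\in A'$ and $(j,k)\in B'$. Put
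$$F(A',B')=\sum_{i,k}(Y_{ik}-1)^+.$$

**Lemma 11.** *With probability at least $1-1/n$, all sets $A',B'$ of size at most $m$ satisfy $F(A',B')\le\rho^2m^2+6m\log n$.*

*Proof.* Fix $A'$ and $B'$. Let $s_{ik}$ count the indices $j$ with $(i,j)\in A'$ and $(j,k)\in B'$. This number is at most the size of row $i$ of $A'$, and at most the size of column $k$ of $B'$. Hence
$$\sum_{i,k}s_{ik}^2\le|A'||B'|\le m^2.$$

The variables $Y_{ik}$ are independent binomials, and
$$\mathbb E\,2^{(Y_{ik}-1)^+}=\frac{\mathbb E\,2^{Y_{ik}}+\Pr[Y_{ik}=0]}2=\frac{(1+\rho)^{s_{ik}}+(1-\rho)^{s_{ik}}}2\le\cosh(\rho s_{ik})\le2^{\rho^2s_{ik}^2}.$$
Thus $\mathbb E\,2^{F(A',B')}\le2^{\rho^2m^2}$. By Markov's inequality, the bound fails for this pair with probability at most $n^{-6m}$. There are at most $(n^2+1)^{2m}\le n^{5m}$ pairs. ∎

Now consider an algorithm with
$$V>16m\sqrt{h_{\rm out}+m\log n}.\tag{3}$$
Call an execution *regular* if it is correct, fewer than $20n$ triples are open, and the event of Lemma 6 holds. By Lemmas 6 and 10, the probability of a correct execution that is not regular is at most $1/20+n/Q$. We show that regular executions have probability at most $5/n$.

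If $\gamma_{ijk}$ is an operand of $\mu$, then $\mu$ either imports it or first obtains it as a product. In the second case $(i,j)\in A_\mu$ and $(j,k)\in B_\mu$.

**Case 1: $V>4m^2$.** In a regular execution, each machine has at most $m+m^2$ hidden names $\gamma_{ijk}$ among its operands. The name of each defeated triple is an operand. So is the name of each winner, since it is an output. Hence $V\le20+m+m^2\le4m^2$, using $m\ge3$. There is no regular execution in this case.

**Case 2: $V\le4m^2$.** Set $\rho=V/(4m^2)$. The expected number of high triples in the box is $\rho Vn$, which is at least $n$ by (3). By Chebyshev's inequality and Lemma 11, with probability at least $1-5/n$ the box contains at least $\rho Vn/2$ high triples and the conclusion of Lemma 11 holds. Suppose that both happen in a regular execution.

Consider a machine $\mu$ and the chain of $(i,k)$. Let $z$ be the number of high names of this chain among the operands of $\mu$. Only a high name can defeat a high name, so the highest of these $z$ names is not defeated at $\mu$. Thus at most $(z-1)^+$ high triples of the chain are defeated at $\mu$.

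If $\mu$ imports $u$ names of the chain, then $z\le u+Y_{ik}$, where $Y_{ik}$ is defined from $A_\mu$ and $B_\mu$. Hence $(z-1)^+\le u+(Y_{ik}-1)^+$. Summing over chains, at most $m+F(A_\mu,B_\mu)$ high triples are defeated at $\mu$.

There are $ac\le nh_{\rm out}$ winners and fewer than $20n$ open triples. Counting the high triples in the box and dividing by $n$ gives
$$\frac{\rho V}{2}\le h_{\rm out}+20+m+\rho^2m^2+6m\log n.$$
Our choice of $\rho$ makes $\rho V/2-\rho^2m^2=V^2/(16m^2)$. Therefore
$$\frac{V^2}{16m^2}\le h_{\rm out}+20+7m\log n\le16\,(h_{\rm out}+m\log n),$$
which contradicts (3).

In both cases the success probability is at most $1/20+n/Q+5/n\le1/10$. Lemma 7 gives the following.

**Theorem 12.** *For all large $n$ and every $Q\ge n^3$, there is an additively idempotent commutative semiring with between $Q$ and $Q^6$ elements over which every $Q$-bounded algorithm that solves $\langle a,b,c\rangle$, for any $a,b,c\le n$, satisfies*
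$$\frac{abc}{n}\le16m\sqrt{h_{\rm out}+m\log n}.$$

## 5 ⟨n,d,n⟩ Multiplication

Fix an integer $K\ge4$ and let $Q=n^K$. Denote the semirings of Theorems 9 and 12 by $S_K$ and $I_K$, suppressing their dependence on $n$. Their elements have $O(\log n)$ bits. From now on messages have $O(\log n)$ bits and distributions are balanced, so $m=O(T+d)$.

**Theorem 13.** *Let $d\le n$. For every balanced distribution, an $n^K$-bounded algorithm for $\langle n,d,n\rangle$ needs*
$$\Omega\big(\min\{d\sqrt n,\ d^{2/3}n^{2/3}\}\big)$$
*rounds over $S_K$, and $\Omega(\min\{d\sqrt n,\ d^{2/3}n^{2/3}/\log^{1/3}n\})$ rounds over $I_K$.*

*Proof.* Here $V=nd$ and $h_{\rm out}=O(n)$. Theorem 9 gives $nd=O(m\sqrt{m+n})$. If $m\le n$, then $m=\Omega(d\sqrt n)$. Otherwise $m=\Omega((nd)^{2/3})$.

Similarly, Theorem 12 gives $m=\Omega(d\sqrt n)$ if $m\log n\le n$, and $m=\Omega((nd)^{2/3}/\log^{1/3}n)$ otherwise.

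Since $d\le n$, each of these bounds is $\Omega(d\,(n/\log n)^{1/3})$. The term $d$ in $m=O(T+d)$ is therefore negligible, and the bounds hold for $T$. ∎

By Theorem 1, the bound over $S_K$ is tight on both sides of $d=\sqrt n$.

**Corollary 14.** *An $n^K$-bounded congested clique algorithm that multiplies $n\times n$ matrices, with one row of each matrix per machine, needs $\Omega(n^{1/3})$ rounds over $S_{K+1}$ and $\Omega((n/\log n)^{1/3})$ rounds over $I_{K+1}$.*

*Proof.* Replace each congested clique round by $n-1$ low-bandwidth rounds, one for each cyclic shift of the machines. The resulting algorithm is $n^{K+1}$-bounded. Apply Theorem 13 with $d=n$. ∎

## 6 ⟨d,n,d⟩ Multiplication

### 6.1 Lower Bound for All Algorithms

The following theorem places no limit on code or operations. Le Gall [19, Proposition 1] proves a related input-size bound for a fixed distribution in the congested clique. The logarithmic term uses the degree method of [8], which was applied to this model in [12].

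**Theorem 15.** *Let $d\le n$, and let $S$ be a finite semiring with at least $n$ elements. For every balanced distribution, every algorithm for $\langle d,n,d\rangle$ over $S$ needs $\Omega(d+\log n)$ rounds.*

*Proof.* Choose a constant $\kappa\ge1$ with $h_{\rm in},h_{\rm out}\le\kappa d$.

**Step 1: $T=\Omega(d)$ if $d\ge4\kappa^3$.** By Lemma 2, at most $n(\kappa d)^{3/2}\le nd^2/2$ triples $(i,j,k)$ have $A_{ij}$, $B_{jk}$, and $X_{ik}$ assigned to a single machine. By symmetry between $A$ and $B$, we may assume that $A_{ij}$ and $X_{ik}$ are assigned to different machines for at least $nd^2/4$ triples. Hence some machine $\mu$ holds $A_{ij}$ but not $X_{ik}$ for at least $d^2/4$ triples.

Let $J\subseteq[n]$ contain all columns of $A$ in which $\mu$ holds an entry, with $d\le|J|\le\kappa d$. A uniformly random injection $\varphi:[d]\to J$ satisfies $\varphi(k)=j$ with probability $1/|J|$. So there is an injection for which $s\ge d/(4\kappa)$ of our triples satisfy $\varphi(k)=j$. These triples involve distinct entries of $A$.

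Choose these $s$ entries uniformly and independently from $S$, and set the rest of $A$ to zero. Put $B_{\varphi(k),k}=1$, and set the rest of $B$ to zero. Then machines other than $\mu$ must output all $s$ random entries.

Their outputs are determined by the random string and by what $\mu$ sends. It follows that $\frac23|S|^s\le2^{O(T\log n)}$, and so $T=\Omega(d)$.

**Step 2: $T\ge\frac12\log(n/d)-O(1)$.** Choose $s\ge n/(\kappa d)$ entries in the first row of $A$ that are held by distinct machines. Give them values $z\in\{0,1\}^s$, set the rest of $A$ to zero, and set all entries of $B$ to one.

Fix the random string. The *view* of a machine is its input together with what it has received in each round. We claim that the indicator of each possible view after $r$ rounds is a real polynomial in $z$ of degree at most $2^r$. This is clear for $r=0$.

The event that a given message is sent to a given machine in round $r+1$ is a disjoint union of views of the sender. Its indicator thus has degree at most $2^r$. At most one message arrives, so the indicator of silence is one minus a sum of such indicators. The indicator of a new view is the product of one of these with the indicator of an old view. This proves the claim.

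Averaging over the random string, the probability of reporting $X_{11}=0$ is a polynomial of degree at most $2^T$. It is at least $2/3$ at $z=0$, and at most $1/3$ when $z$ has weight one. Lemma 3 gives $2^T=\Omega(\sqrt s)$.

If $d\le\sqrt n$, Step 2 gives $T=\Omega(\log n)$, which also covers $d<4\kappa^3$. If $d>\sqrt n$, the bound of Step 1 dominates $\log n$. ∎

### 6.2 Lower Bound for Bounded Algorithms

**Theorem 16.** *Let $d\le n$. For every balanced distribution, an $n^K$-bounded algorithm for $\langle d,n,d\rangle$ needs $\Omega(d^{4/3}+\log n)$ rounds over $S_K$, and $\Omega(d^{4/3}/\log^{1/3}n+\log n)$ rounds over $I_K$.*

*Proof.* Both semirings have at least $n$ elements. Theorem 15 gives $T=\Omega(d+\log n)$, so $m$ and $h_{\rm out}$ are $O(T)$. Here $V=d^2$. Theorem 9 gives $d^2=O(T^{3/2})$ over $S_K$, and Theorem 12 gives $d^2=O(T^{3/2}\sqrt{\log n})$ over $I_K$. ∎

By Theorem 1, the bound over $S_K$ is tight for every $d\le n$.
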